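# Hard wavelet frame shrinkage in two dimensions: heat flow, collapse of edges, and pinholes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative wavelet frame shrinkage is known to converge to a nonlinear diffusion for certain smooth, nonexpansive shrinkage rules. Rules that leave edges untouched, such as hard thresholding, are not of this kind. We study their continuum limit for periodic two-dimensional images, with the threshold fixed and the resolution tending to infinity. We treat one-level tensor-product B-spline framelets of any order with all highpass bands shrunk jointly, and the Perona–Malik scheme with a compactly supported diffusivity. Each scheme has an explicit critical contrast $\Lambda$. The images are piecewise smooth, and their edges are smooth curves with contrast above $\Lambda$ and finitely many axis-parallel tangents. We prove the following. (1) Suppose that the edges are disjoint closed curves, sharply digitized, with small bounded mean-zero noise allowed. Under a transversality condition that holds generically, the iterates converge for all positive times to a heat flow with insulating edges, in which an entire edge disappears when its contrast reaches $\Lambda$ at a single point. (2) For noise-free images, junctions allowed, each edge of every limit keeps contrast at least $\Lambda$ along its whole length until it disappears completely, and it never returns. (3) In the same setting, blurring a number of pixels that does not depend on the resolution removes a whole edge at time zero, however large its contrast.

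## 1. Introduction

A basic task of image restoration is to remove noise without destroying edges. Nonlinear diffusion, introduced by Perona and Malik [20], does so by reducing the diffusivity where the image varies sharply. Wavelet frame shrinkage does so by discarding small frame coefficients and keeping large ones.

The two approaches are closely related. Mrázek and Weickert [19] identified coupled Haar shrinkage with a diffusion step, and Cai, Dong, Osher, and Shen [5] showed that convex frame models approximate variational models. Dong, Jiang, and Shen [9] then gave a general correspondence between iterative frame shrinkage and evolution equations. Most of that correspondence is at the level of consistency. The convergence theorem [9, Theorem 4.11] requires a smooth increasing flux and a nonexpansive shrinkage.

These hypotheses exclude hard thresholding, firm thresholding, and the Tukey diffusivity of [2]. Such rules leave large coefficients unchanged, so they can keep an edge perfectly sharp. Their flux is not monotone, and the equation formally associated with them is of forward-backward type. It is therefore not clear which evolution they compute.

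In one dimension, related limits were found by Gobbino [13], Esedoḡlu [10], and Bellettini, Novaga, and Paolini [1]. In particular, [10, 13] obtain heat equations on intervals that merge as the jumps between them close. An edge is then a single point. In two dimensions an edge may close in one place and stay open in another, and the one-dimensional gradient estimates fail [12]. The available results include static limits of the energies [7, 18] and restricted comparison principles [11]. A recent account of compactness for approximations of the Perona–Malik equation is given in [6]. We know of no earlier two-dimensional convergence theorem for such a scheme that continues past the disappearance of an edge.

This paper proves such a theorem. We keep the algorithm fixed, including its threshold, and let the mesh size $h$ tend to zero. The schemes are joint shrinkage of B-spline framelet coefficients and the Perona–Malik scheme with compactly supported diffusivity. In all results, the edges are smooth, have finitely many axis-parallel tangents, and start with contrast above an explicit constant $\Lambda$.

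First, we identify the limit for cartoon images, whose edges are disjoint closed curves (Theorem 5.8). The edges must be digitized without intermediate gray values, and small bounded noise is allowed. The limit solves the heat equation, with an optional fidelity term, under Neumann conditions on the edges. When the contrast of an edge falls to $\Lambda$ at one point, the whole edge is removed, even if its contrast elsewhere is arbitrarily large. We assume that the contrast reaches $\Lambda$ with nonzero speed, and we show that this is generic. Up to the unit of time, the limit depends on the frame and the shrinkage rule only through $\Lambda$.

Second, we show that the all-or-nothing behavior persists for noise-free images with junctions (Theorem 4.6). No limit contains a partially closed edge on a set of times of positive measure, and a closed edge never reopens. In this setting we do not determine the times of collapse.

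Finally, we prove a form of the *pinhole effect*, which Monteil and Beghdadi [17] observed in experiments with nonlinear diffusion. Similar merging has been seen in simulations of lattice opinion models [22], and a different sensitivity to few pixels is known in one dimension [14]. Theorem 4.7 shows that, for noise-free data, a defect of a fixed number of pixels at an oblique point of an edge erases the entire edge from the limit.

The paper is organized as follows. Section 2 describes the schemes and the main ideas. Section 3 contains the energy estimates and compactness. Section 4 proves the all-or-nothing law and the pinhole theorem, and section 5 proves convergence. Section 6 gives an example and discusses the scope of the results.

## 2. Preliminaries and main ideas

This section introduces the two schemes, writes them in a common form, and outlines the argument.

### 2.1. Iterative wavelet frame shrinkage

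Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $h=1/N$. An image is a periodic array on the pixels $h\mathbb Z^2$, with norm $\|u\|^2=h^2\sum_x u(x)^2$. For a tight frame transform $W$ and a shrinkage $S$, we consider

$$u^{k+1}=(1-\kappa\tau)\,W^\top S(Wu^k)+\kappa\tau u^0,\qquad \tau=Dh^2. \tag{2.1}$$

Here $\kappa\ge0$ is fixed, and $D$ is given below. This is the iteration (2.29) of [9] when $\kappa=0$, and the denoising case of its iteration (3.48) when $\kappa>0$. The shrinkage multiplies highpass coefficients by $1-g$, where $g$ is as follows.

**Assumption 2.1.** The function $g:[0,\infty)\to[0,1]$ is independent of $h$, nonincreasing, and continuous at $0$. For some $\lambda\in(0,\infty)$, it is positive on $[0,\lambda)$ and zero on $(\lambda,\infty)$.

Hard thresholding is the case $g=\chi_{[0,\lambda]}$.

**Example 2.2 (B-spline framelets).** Fix $m\ge1$. The univariate filters of Ron and Shen [21] have generating polynomials

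$$q_\ell(z)=2^{-m}\binom m\ell^{1/2}(1+z)^{m-\ell}(1-z)^\ell,\qquad 0\le\ell\le m.$$

Let $W$ be the one-level undecimated transform given by their tensor products. At each position, $S$ keeps the lowpass coefficient and replaces the vector $d$ of all highpass coefficients by $(1-g(|d|))d$. We set

$$c=1,\qquad p_*=4^{-m},\qquad D=mg(0)/4.$$

**Example 2.3 (Perona–Malik scheme).** The directional Haar frame [16] has six highpass filters, each a quarter of the difference of two pixels in a $2\times2$ cell. Let $S$ replace each coefficient $d$ of the four axis-parallel bands by $(1-g(2|d|))d$ and keep the other bands. Then

$$W^\top S(Wu)(x)=u(x)+\frac18\sum_{|y-x|=h}g\Big(\frac{|u(y)-u(x)|}2\Big)\,(u(y)-u(x)).$$

We set $c=1/2$, $p_*=1/2$, and $D=g(0)/8$.

All our results concern these two schemes under Assumption 2.1. Their *critical contrast* is

$$\Lambda=\frac{\lambda}{\sqrt{p_*(1-p_*)}}. \tag{2.2}$$

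### 2.2. Shrinkage as local averaging

In Example 2.2, a *window* $w$ is a translate of $h\{0,\dots,m\}^2$, with the probability weights $p_w$ of the lowpass filter. In Example 2.3, a window is a pair of neighboring pixels, with weights $1/2$. In both cases $c\sum_wp_w(x)=1$. The smallest weight is $p_*$, and it is attained at the corners. Define

$$Q_w(u,v)=\frac12\sum_{x,y\in w}p_w(x)p_w(y)(u(x)-u(y))(v(x)-v(y)),\qquad R_w(u)=Q_w(u,u)^{1/2},$$

and

$$R_w^k=R_w(u^k),\qquad g_w^k=g(R_w^k),\qquad \mathcal E^k(u,v)=c\sum_wg_w^kQ_w(u,v).$$

Let $L^k$ be the matrix with $\sum_x(L^ku)v=\mathcal E^k(u,v)$, and put $P^k=I-L^k$.

**Lemma 2.4.** *We have $W^\top S(Wu^k)=P^ku^k$. The matrix $P^k$ is symmetric and stochastic, and $0\le L^k\le I$.*

*Proof.* The identity is immediate in Example 2.3. In Example 2.2, the binomial theorem gives $\sum_\ell q_\ell(z)q_\ell(z')=2^{-m}(1+zz')^m$. Hence the full coefficient vectors of $u$ and $v$ at $w$ have inner product $\sum_xp_w(x)u(x)v(x)$. Subtracting the lowpass term shows that the highpass vectors have inner product $Q_w(u,v)$, which proves the identity. The other claims follow from $0\le g\le1$, $c\sum_wp_w=1$, and $Q_w(u,u)\le\sum_xp_w(x)u(x)^2$. ∎

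The seminorm $R_w$ satisfies $R_w(u)\le\max_w|u|$, and $|u(x)-u(y)|\le CR_w(u)$ for $x,y\in w$. If $u$ takes exactly two values on $w$, differing by $J$, then

$$R_w(u)\ge\lambda|J|/\Lambda, \tag{2.3}$$

with equality when one of the values is taken only at a corner.

By Lemma 2.4, uniformly bounded data give

$$u^{k+1}=P^ku^k+\tau F^k,\qquad |u^k|\le M,\quad |F^k|\le M, \tag{2.4}$$

where $F^k=\kappa(u^0-P^ku^k)$ and $M$ is independent of $h$. We write $\delta^k=u^{k+1}-u^k$. The piecewise constant interpolants of $u^k$ and $F^k$, with $k=\lfloor t/\tau\rfloor$, are denoted by $u_h$ and $F_h$. The jump of a function across a curve is $[u]$, and $|[u]|$ is its *contrast*.

### 2.3. Main ideas

Up to the fidelity term, the iteration decreases the energy $c\sum_w\Phi(R_w)$, where

$$\Phi(s)=\int_0^s rg(r)\,dr.$$

An edge carries energy of order $1/h$, and at this order energy cannot move from one place to another. A sharply digitized edge already has the least energy that can support a jump. Any part of it that dissipates energy of order $1/h$ must therefore close permanently. This use of a sharp lower bound to control dissipation is in the spirit of Bronsard and Kohn [4].

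On the other hand, a window cannot pass through a level below $\lambda$ without dissipating a fixed amount of energy. The reason is that points have zero capacity in the plane. So wherever an edge is still open, most of its windows have kept their state, and (2.3) forces its contrast to be at least $\Lambda$.

The contrast thus omits the interval $(0,\Lambda)$. It also belongs to $H^{1/2}$ along the edge, and a function in $H^{1/2}$ cannot jump over an interval. This is why an edge closes all at once.

## 3. Energy estimates and compactness

In this section and in section 4.1, $u^k$ is any sequence of arrays on $h\mathbb Z^2$ satisfying (2.4). We do not require period one, so the results also apply after rescaling. Constants may depend on the scheme, on $M$, and on the compact sets, time intervals, and cutoffs involved, but never on $h$. We always take $h$ small enough.

### 3.1. Local estimates

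**Lemma 3.1.** *Let $\zeta$ be Lipschitz with compact support, and let $Z$ be the union of the windows meeting its support. For every array $y$,*

$$\|\zeta P^ky\|^2\le\|\zeta y\|^2-\tfrac12h^2\mathcal E^k(\zeta y,\zeta y)+Ch^2\|\nabla\zeta\|_\infty^2\|y\|_Z^2, \tag{3.1}$$

*where $C$ depends only on the scheme. Consequently, for every compact $K$ and every $T$,*

$$\sum_{\tau k\le T}\tau\sum_{w\subset K}g_w^k(R_w^k)^2\le C. \tag{3.2}$$

*Proof.* Omit the index $k$, and put $z=\zeta y$ and $e=\zeta Py-Pz$. Then

$$e(x)=\sum_{x'}P(x,x')(\zeta(x)-\zeta(x'))y(x').$$

By the symmetry of $P$,

$$\langle z,e\rangle=\frac{h^2}2\sum_{x,x'}P(x,x')(\zeta(x)-\zeta(x'))^2y(x)y(x').$$

Thus both $\|e\|^2$ and $|\langle z,e\rangle|$ are bounded by the last term of (3.1). Since $\|Lz\|^2\le\langle Lz,z\rangle$, we have

$$\|Pz\|^2\le\|z\|^2-\langle Lz,z\rangle,\qquad 2|\langle Lz,e\rangle|\le\tfrac12\langle Lz,z\rangle+2\|e\|^2.$$

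Expanding $\|Pz+e\|^2$ gives (3.1). To obtain (3.2), take $y=u^k$ and $\zeta=1$ on $K$, use $\|\zeta u^{k+1}\|^2\le\|\zeta P^ku^k\|^2+C\tau$, and sum over $k$. ∎

**Lemma 3.2.** *For $\varphi\in C_c^1$, let $\psi_w=\min_w\varphi^2$ and $E_\varphi^k=c\sum_w\psi_w\Phi(R_w^k)$. If $k_0\le k\le T/\tau$, then*

$$E_\varphi^k+\frac14\sum_{l=k_0}^{k-1}\sum_x\varphi^2(\delta^l)^2\le E_\varphi^{k_0}+C. \tag{3.3}$$

*Proof.* Consider one step, and put $X=\sum_x\varphi^2\delta^2$. Since $g$ is nonincreasing, $s\mapsto\Phi(\sqrt s)$ is concave. Therefore

$$\Phi(R_w(u+\delta))-\Phi(R_w(u))\le g_wQ_w(u,\delta)+\tfrac12g_wQ_w(\delta,\delta).$$

Multiply by $c\psi_w$ and sum. The quadratic terms contribute at most $X/2$. The linear terms equal

$$\mathcal E(u,\varphi^2\delta)-c\sum_wg_wQ_w\big(u,(\varphi^2-\psi_w)\delta\big).$$

By (2.4), the first expression is $\sum_x(\tau F-\delta)\varphi^2\delta\le-\frac78X+C\tau$. On $w$ we have $0\le\varphi^2-\psi_w\le Ch|\varphi|$. By the Cauchy–Schwarz inequality, the second expression is then at most $X/8+Ch^2\sum g_wR_w^2$ in absolute value, where the sum runs over the windows meeting the support of $\varphi$. Summing over the steps and using (3.2) proves (3.3). ∎

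### 3.2. The cost of crossing a level

We say that $w$ *crosses* $\theta$ at step $k$ if exactly one of $R_w^k$ and $R_w^{k+1}$ exceeds $\theta$.

**Lemma 3.3.** *For each $\theta\in(0,\lambda)$ there are $r,\varepsilon>0$, depending only on $\theta$, $M$, and the scheme, with the following property. If $w$ crosses $\theta$ at step $k$, then*

$$\sum_{\operatorname{dist}(x,w)\le rh}\delta^k(x)^2\ge\varepsilon.$$

*Proof.* Let $a=\frac12\min(\theta,\lambda-\theta)$. If $|R_w^{k+1}-R_w^k|\ge a$, then $\max_w|\delta^k|\ge a$, and we are done. Otherwise $|R_w^k-\theta|\le a$, so

$$cg_w^k(R_w^k)^2\ge\eta:=c\,g(\theta+a)(\theta-a)^2>0.$$

Let $\zeta$ equal $1$ on $w$, vanish beyond distance $rh$, and interpolate logarithmically in between. In two dimensions, $\sum_{w'}R_{w'}(\zeta)^2\le C/\log r$. Write $u=u^k$, and use the identity

$$(\zeta_xu_x-\zeta_yu_y)^2=(u_x-u_y)(\zeta_x^2u_x-\zeta_y^2u_y)+u_xu_y(\zeta_x-\zeta_y)^2.$$

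Together with $L^ku=\tau F^k-\delta^k$, it gives

$$\eta\le\mathcal E^k(\zeta u,\zeta u)\le CMr\Big(\sum_{\operatorname{dist}(x,w)\le rh}\delta^k(x)^2\Big)^{1/2}+CM^2r^2\tau+\frac{CM^2}{\log r}.$$

Choose $r$ so that the last term is at most $\eta/4$. For small $h$ the middle term is also at most $\eta/4$, and the claim follows. ∎

Each pixel is within distance $rh$ of boundedly many windows. Hence, for any set $A$,

$$\#\{w\text{ meeting }A:\ w\text{ crosses }\theta\text{ at a step in }[k_0,k)\}\le C_\theta\sum_{l=k_0}^{k-1}\ \sum_{\operatorname{dist}(x,A)\le C_\theta h}\delta^l(x)^2. \tag{3.4}$$

### 3.3. Compactness

Fix $\theta_0\in(0,\lambda)$, and call a window *large* at step $k$ if $R_w^k>\theta_0$.

**Assumption 3.4.** The closed set $\Gamma\subset\mathbb R^2$ is locally a finite union of smooth arcs, and $k_0=k_0(h)$ satisfies $\tau k_0\to t_0$. For each compact $K$, the following quantities are $O(1/h)$, and are $o(1/h)$ if $K\cap\Gamma=\emptyset$:

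1. the maximum, over $k\le k_0$, of the number of large windows in $K$;
2. the sum $\sum_{w\subset K}\Phi(R_w^{k_0})$.

By (3.3), the same bounds on the number of large windows hold up to any fixed time. Let $\beta_{h,t}$ be the measure with mass $h\sum_{k_0\le k<t/\tau}\delta^k(x)^2$ at each pixel $x$. These *dissipation measures* are locally bounded, again by (3.3).

**Proposition 3.5.** *Under Assumption 3.4, the following hold along a subsequence.*

1. *$u_h\to u$ in $L^2_{\rm loc}(\mathbb R^2\times[0,\infty))$, and $u_h(t)\to u(t)$ in $L^2_{\rm loc}$ for almost every $t$. Also $u_h(t)\rightharpoonup u(t)$ locally uniformly in $t\ge0$, and $u$ is weakly continuous in time.*
2. *$F_h\rightharpoonup F$, and $\beta_{h,t}\rightharpoonup\beta_t$ for almost every $t>t_0$, with $\beta_t$ nondecreasing in $t$.*
3. *The gradient $\nabla u$, taken in the complement of $\Gamma$, is square integrable on bounded space-time sets. For all $\varphi\in C_c^\infty(\mathbb R^2\times(0,\infty))$,*

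$$\iint\big(u\varphi_t-\nabla u\cdot\nabla\varphi+F\varphi\big)=0. \tag{3.5}$$

*Proof.* Treating the large windows separately, we get

$$h\sum_{w\subset K}R_w^k\le C+C\Big(\sum_{w\subset K}g_w^k(R_w^k)^2\Big)^{1/2}.$$

So $u_h$ is bounded in $L^2(0,T;BV_{\rm loc})$. For a smooth spatial test function $\varphi$, (2.4) and (3.2) give

$$|\langle u^{k'}-u^k,\varphi\rangle|\le C(\tau|k'-k|)^{1/2}.$$

Spatial mollifications of $u_h$ are thus relatively compact, and by the $BV$ bound they are uniformly close to $u_h$ in $L^1$. Since $u_h$ is bounded, this proves 1. Statement 2 follows by weak compactness, with the dissipation viewed as a space-time measure.

Now work on a compact set disjoint from $\Gamma$. The difference quotients of $u_h$ in large windows tend to zero in $L^1$. Those in the other windows are bounded in $L^2$ by (3.2), so they converge weakly to the derivatives of $u$. The $L^2$ bound does not depend on the distance to $\Gamma$, which gives the integrability of $\nabla u$.

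Moreover, $R_w^k\to0$ in measure, so $g_w^k\to g(0)$ in measure. The covariance matrices of the window weights, summed over the window shapes and multiplied by $c$, equal $h^2DI/g(0)$. It follows that, away from $\Gamma$, the sum $D^{-1}\sum_k\tau\mathcal E^k(u^k,\varphi)$ converges to $\iint\nabla u\cdot\nabla\varphi$. By (3.2) and the Cauchy–Schwarz inequality, the windows within distance $\varepsilon$ of $\Gamma$ contribute $O(\sqrt\varepsilon)$ in absolute value. Testing (2.4) with $\varphi$ now proves (3.5). ∎

## 4. Collapse of edges

We first prove an alternative that holds at almost every point of an edge. We then show that the same alternative holds along the whole edge. Applying this at all intermediate scales gives the pinhole theorem.

### 4.1. A dichotomy

A point of a curve is *oblique* if the tangent there is not parallel to an axis. Both schemes are invariant under reflection of the axes, so near an oblique point we may assume that both components of the normal are positive.

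**Assumption 4.1.** In an open square $U$, the set $\Gamma$ is a smooth arc separating $U^-$ from $U^+$. Its normal $\nu$, pointing into $U^+$, has positive components. The pixels of $U$ carry labels $\pm$, and a window is called *cut* if it contains both labels. We assume the following.

1. If $x$ has label $+$, so do $x+he_1$ and $x+he_2$. The staircase separating the labels converges to $\Gamma\cap U$ in the Hausdorff distance, and its straight pieces have length at most $\ell h$ for a fixed $\ell$.
2. At step $k_0$, all but $o(1/h)$ cut windows have $R_w>\lambda$, and $\sum_{w\ \rm uncut}\Phi(R_w)=o(1/h)$.

**Proposition 4.2.** *Let Assumptions 3.4 and 4.1 hold, and let $u$ and $\beta_t$ be as in Proposition 3.5. There is $b_0>0$, depending only on the scheme, $M$, and $\ell$, such that the following holds for almost every $t>t_0$. In $U$, the measure $\beta_t$ has a density $b$ with respect to arc length on $\Gamma$, and at almost every point of $\Gamma\cap U$ either*

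$$\text{(a)}\quad b=0\ \text{ and }\ |[u]|\ge\Lambda,\qquad\text{or}\qquad\text{(b)}\quad b\ge b_0\ \text{ and }\ [u]=0.$$

*Proof. Step 1: the available energy.* For a window shape $V$, let $hv_V$ be the vector from its lower left pixel to its upper right pixel. Thus $v_V=(m,m)$ in Example 2.2, and $v_V\in\{e_1,e_2\}$ in Example 2.3. Translation by $hv_V$ partitions the windows of shape $V$ into *chains*, in which consecutive windows share a corner.

A window is cut exactly when its lower left pixel is $-$ and its upper right pixel is $+$. So every chain crossing the staircase contains exactly one cut window. Counting chains, we find that $h$ times the counting measure of the cut windows converges to $\omega(\nu)\,ds$ on $\Gamma$, where

$$\omega(\nu)=\sum_Vv_V\cdot\nu.$$

For almost every $t>t_0$, we have $u_h(t)\to u(t)$, $\beta_{h,t}\rightharpoonup\beta_t$, and $u(t)\in H^1(U^\pm)$. By (3.2) and Fatou's lemma, we may also assume that $\sum_{w\subset U}g_wR_w^2$ is bounded at step $k=\lfloor t/\tau\rfloor$, along a subsequence depending on $t$. Fix such a $t$.

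Define measures $e_h$ and $\mu_h$ by placing the masses $g_wR_w^2$ and $hc\Phi(R_w)$, respectively, at the lower left pixel of $w$. Pass to weak limits $e$ and $\mu$. Multiplying (3.3) by $h$ gives

$$\mu+\tfrac14\beta_t\le c\,\Phi(\lambda)\,\omega(\nu)\,ds\quad\text{in }U. \tag{4.1}$$

In particular, $\mu$ and $\beta_t$ have densities $a$ and $b$ on $\Gamma$.

*Step 2: localization.* Let $x_0\in\Gamma\cap U$ be a Lebesgue point of $a$ and $b$ that is not an atom of $e$, and at which $u(t)$ has one-sided $L^1$ limits $u^\pm$. Almost every point has these properties. Let $u_*$ equal $u^\pm$ on the two sides of the tangent line at $x_0$. Put $B=B(x_0,\rho)$, where $\rho=\rho_h\to0$ so slowly that $\rho/h\to\infty$ and

$$\rho^{-2}\!\int_B|u_h(t)-u_*|\to0,\quad e_h(2B)\to0,\quad \frac{\mu_h(B)}{2\rho}\to a(x_0),\quad\frac{\beta_{h,t}(2B)}{4\rho}\to b(x_0). \tag{4.2}$$

We also arrange that the staircase in $B$ is within $o(\rho)$ of the tangent line, and that the two $o(1/h)$ terms of Assumption 4.1 are $o(\rho/h)$. For fixed $\theta\in(0,\lambda)$, the Cauchy–Schwarz inequality gives

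$$\sum_{w\cap B\neq\emptyset,\ R_w\le\theta}R_w\le C\,\frac\rho h\Big(\frac{e_h(2B)}{g(\theta)}\Big)^{1/2}=o(\rho/h). \tag{4.3}$$

*Step 3: if $u^+\ne u^-$, then $b(x_0)=0$.* Put $J=|u^+-u^-|$. Consider the chains that cross the tangent line inside $(1-\varepsilon)B$. There are $(2(1-\varepsilon)\omega(\nu)+o(1))\rho/h$ of them, and each has at least a constant times $\varepsilon\rho/h$ corners in each half of $B$.

By (4.2), all but $o(\rho/h)$ of these chains have a corner in $B$ where $u_h$ is within $J/4$ of $u^+$, and another where it is within $J/4$ of $u^-$. Between these two corners, $\sum R_w\ge J/C$. By (4.3), all but $o(\rho/h)$ of the chains must therefore contain a window with $R_w>\theta$ between them. Hence

$$a(x_0)\ge(1-\varepsilon)\,c\,\Phi(\theta)\,\omega(\nu).$$

Let $\varepsilon\to0$ and $\theta\to\lambda$. Then (4.1) gives $b(x_0)=0$.

*Step 4: there is $b_\theta>0$ such that $b(x_0)<b_\theta$ implies $|u^+-u^-|\ge\theta\Lambda/\lambda$.* Call a window meeting $B$ *exceptional* if, at step $k$, it is cut with $R_w\le\theta$ or uncut with $R_w>\theta$. Only $o(\rho/h)$ windows had this property at step $k_0$. So by (3.4) and (4.2), there are at most $(C_\theta b(x_0)+o(1))\rho/h$ exceptional windows.

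Consider the rows of pixels of $B$ that meet $\frac12B$. Call such a row *good* if the following three conditions hold:

- it meets no exceptional window;
- the sum of $R_w$ over the uncut windows meeting it is at most $\varepsilon$;
- the mean of $|u_h-u_*|$ over it is at most $\varepsilon$.

By (4.2) and (4.3), at most $(C_\theta b(x_0)+o(1))\rho/h$ rows are not good.

Two neighboring pixels with the same label lie in an uncut window, extending up and to the right for $+$, and down and to the left for $-$. Therefore, on a good row that crosses the staircase in $\frac34B$, the function $u_h$ is within $C\varepsilon$ of $u^\pm$ at every pixel with label $\pm$.

Each step of the staircase gives a window whose only $+$ pixel is its upper right corner. There are at least $\rho/(C\ell h)$ such windows in $\frac12B$, with distinct top rows. If $b(x_0)$ is below a constant $b_\theta$, depending only on $\theta$, $\ell$, $M$, and the scheme, then one of them meets only good rows. For this window, the equality case of (2.3) gives

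$$\theta<R_w\le\frac\lambda\Lambda|u^+-u^-|+C\varepsilon.$$

Letting $\varepsilon\to0$ proves the claim.

Finally, set $b_0=b_{\lambda/2}$. If $u^+=u^-$, Step 4 gives $b(x_0)\ge b_0$. Otherwise $b(x_0)=0$ by Step 3, and Step 4 with $\theta\to\lambda$ gives $|u^+-u^-|\ge\Lambda$. ∎

The next fact is classical; see [3].

**Lemma 4.3.** *Let $\gamma$ be a connected smooth curve, and let $J\in H^{1/2}_{\rm loc}(\gamma)$ satisfy $|J|\in\{0\}\cup[\Lambda,\infty)$ almost everywhere. Then either $J=0$ almost everywhere or $|J|\ge\Lambda$ almost everywhere.*

*Proof.* The function $\chi=\min(|J|/\Lambda,1)$ is a characteristic function in $H^{1/2}_{\rm loc}$. Suppose that it is not constant. Then, on some compact subarc and for all small $r>0$,

$$\int|\chi(s+r)-\chi(s)|^2ds=\int|\chi(s+r)-\chi(s)|\,ds\ge r/C.$$

Its $H^{1/2}$ seminorm then diverges like $\int dr/r$, a contradiction. ∎

**Corollary 4.4.** *Let Assumption 3.4 hold. Let $\gamma$ be a smooth open arc or closed curve that coincides with $\Gamma$ near each of its points. Suppose that Assumption 4.1 holds, up to reflections, near all but finitely many points of $\gamma$. Then there is $T_\gamma\in[t_0,\infty]$ such that* (a) *holds almost everywhere on $\gamma$ for almost every $t\in(t_0,T_\gamma)$, and* (b) *holds almost everywhere on $\gamma$ for almost every $t>T_\gamma$.*

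*Proof.* By the trace theorem, $[u](t)\in H^{1/2}_{\rm loc}(\gamma)$ for almost every $t$. By Proposition 4.2 and Lemma 4.3, one of the two alternatives then holds along all of $\gamma$. Since $\beta_t$ is nondecreasing, (b) cannot be followed by (a). ∎

### 4.2. The all-or-nothing law

**Assumption 4.5.** The set $\Gamma\subset\Omega$ is a finite union of smooth compact arcs and closed curves that meet only at endpoints. Each has finitely many axis-parallel tangents. The closed curves and the interiors of the arcs are called *edges*. The function $f$ is Lipschitz on each component of $\Omega\setminus\Gamma$, and $|[f]|>\Lambda$ on the edges. The array $u^0$ consists of the point values of $f$, with a pixel on $\Gamma$ assigned to an adjacent region.

**Theorem 4.6.** *Under Assumption 4.5, every sequence $h\to0$ has a subsequence along which the iterates (2.1) converge in $L^2(\Omega\times(0,T))$ for all $T$. Every limit $u$ solves*

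$$u_t=\Delta u-\kappa(u-f) \tag{4.4}$$

*away from $\Gamma$. For each edge $\gamma$ there is $T_\gamma\in[0,\infty]$ with the following properties.*

1. *For almost every $t<T_\gamma$, we have $|[u]|\ge\Lambda$ almost everywhere on $\gamma$.*
2. *For $t>T_\gamma$, the function $u$ has no jump on $\gamma$ and solves (4.4) across it.*

*Proof.* Take $k_0=0$. A window whose pixels belong to one region has $R_w^0\le Ch$, and there are $O(1/h)$ other windows. This gives Assumption 3.4. Near an oblique point, the sampled regions are separated by a monotone staircase with bounded steps, and (2.3) gives $R_w^0>\lambda$ on the cut windows. So Assumption 4.1 holds there.

Now apply Proposition 3.5, in which $F=\kappa(f-u)$, and Corollary 4.4. Once the jump on $\gamma$ vanishes, $u$ is $H^1$ across $\gamma$, and (3.5) is the weak form of (4.4) there. ∎

### 4.3. Pinholes

**Theorem 4.7.** *Let Assumption 4.5 hold, let $x_0$ be an oblique point of an edge $\gamma$, and let $M_0\ge\sup|f|$. There are $\eta>0$ and $r_0<\infty$ such that the following holds for every fixed $r\ge r_0$. Suppose that, for each $h$, the array $u^0$ is altered in the disc $B(x_0,rh)$ so that $|u^0|\le M_0$ and*

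$$\sum_{w\cap B(x_0,rh)\ne\emptyset}\Phi(R_w(u^0))\le\eta r. \tag{4.5}$$

*Then the conclusions of Theorem 4.6 hold, and $T_\gamma=0$ for every limit.*

*Proof.* The alteration affects a bounded number of windows, so the proof of Theorem 4.6 still applies. Let $b_0$ be the constant of Proposition 4.2 for a square $U$ around $x_0$. Let $x_h$ be a pixel nearest to $x_0$, and define

$$\mathcal D_h(s)=\sum_{k<s^2/D}\ \sum_{|x-x_h|<2sh}\delta^k(x)^2.$$

Suppose that the theorem is false. Then for each $n$ there are $r_n\ge n$ and altered data, satisfying (4.5) with $\eta=1/n$, that have a limit with $T_\gamma>0$. For this limit, $\beta_t(U)=0$ when $t<T_\gamma$. Hence, for a small fixed $\rho\le1/n$,

$$\sup_{\rho/(2h)\le s\le\rho/h}\frac{\mathcal D_h(s)}s\to0$$

along the corresponding sequence of mesh sizes. Choose $h_n$ in that sequence so small that this supremum is below $b_0$ and $r_n\le\rho/(2h_n)$. Let $s_n$ be the smallest member of $\{r_n,2r_n,4r_n,\dots\}$ such that

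$$\mathcal D_{h_n}(s_n)<b_0s_n. \tag{4.6}$$

Then $s_n\to\infty$ and $s_nh_n\to0$.

Regard the same arrays as defined on a lattice of mesh $h'=1/s_n$, with origin at $x_{h_n}$. Since $g$ does not depend on the mesh, they still satisfy (2.4) with the same $M$. The rescaled edge converges to a line $\gamma'$, and its staircase has the same bound $\ell$. Pass to a subsequence with $r_n/s_n\to a\in[0,1]$, and let $\Gamma'=\gamma'\setminus B(0,a)$.

At step zero, the windows meeting the altered disc have total energy at most $r_n/n=o(1/h')$. Among the other windows, the cut ones have $R_w>\lambda$ and the uncut ones have $R_w\le Ch_n=o(h')$. Thus Assumption 3.4 holds with $\Gamma'$, and Assumption 4.1 holds near each point of $\gamma'$ with $|x|>a$. Let $u'$ and $\beta'_t$ be the limits given by Proposition 3.5. By (3.3), $\beta'_t$ is bounded by a multiple of arc length on $\Gamma'$. By Proposition 3.5, $u'$ has no jump on $\gamma'\setminus\Gamma'$. Proposition 4.2 and Lemma 4.3 now show that, for almost every $t$, the jump vanishes on all of $\gamma'$ as soon as it vanishes on a set of positive length.

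After passing to a further subsequence, one of two cases occurs.

- If $s_n=r_n$, then $a=1$, and the jump vanishes on $\gamma'\cap B(0,1)$.
- If $s_n>r_n$, minimality gives $\mathcal D_{h_n}(s_n/2)\ge b_0s_n/2$. Then $\beta'_t\ne0$ for $t>1/4$, so (b) holds on a set of positive length.

In both cases (b) holds almost everywhere on $\Gamma'$ for almost every $t\in(1/4,1)$. Since $\Gamma'\cap B(0,2)$ has length at least $2$, we get $\beta'_t(B(0,2))\ge2b_0$. But (4.6) gives $\beta'_t(B(0,2))\le b_0$. This is a contradiction. ∎

**Remark 4.8.** A local blur satisfies (4.5). Replace each pixel of the disc by the average of $u^0$ over a surrounding square of side about $\sqrt r$ pixels. Then $O(r^{3/2})$ windows have $R_w=O(r^{-1/2})$, another $O(\sqrt r)$ lie on the rim near the edge, and the rest have $R_w=O(h\sqrt r)$. For small $h$, the sum in (4.5) is $O(\sqrt r)$.

For example, let $f$ take two values differing by more than $\Lambda$, separated by one closed edge. Its sampled image is a fixed point of (2.1). After a bounded number of pixels are blurred in this way, the iterates converge to the solution of (4.4) on the whole torus.

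## 5. Convergence analysis

We now identify the limit completely for cartoon images. We show that an edge is stable while its contrast exceeds $\Lambda$, and that it collapses when the contrast passes through $\Lambda$.

**Assumption 5.1.**

1. We have $f=f_0+\sum_{i=1}^nf_i\chi_{B_i}$ with $f_i\in C^\infty(\Omega)$. The boundaries $\Gamma_i=\partial B_i$ are disjoint smooth simple closed curves, each with finitely many axis-parallel tangents. We write $\Gamma=\bigcup_i\Gamma_i$.
2. The data are $u^0=f_0+\sum_if_i\chi_{B_i^h}+\xi_h$. Here $B_i^h$ is the set of pixels in $B_i$, with one adjustment in Example 2.2: where a coordinate has a local extremum on $\Gamma_i$, the outermost run of pixels is assigned to the other side if it has at most $m$ pixels.
3. The noise satisfies $\xi_h\rightharpoonup0$ in $L^2$ and $|\xi_h|\le\alpha$, where $\alpha<\lambda$ and $\min_{\Gamma_i}|f_i|>\Lambda(1+\alpha/\lambda)$ for all $i$.

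Independent mean-zero noise bounded by $\alpha$ satisfies $\xi_h\rightharpoonup0$ almost surely.

**Definition 5.2.** The *heat flow with collapsing edges* is the function $v\in C([0,\infty);L^2(\Omega))$ with $v(0)=f$ and

$$v_t=\Delta v-\kappa(v-f)\ \text{ in }\Omega\setminus\Gamma(t),\qquad\partial_\nu v=0\ \text{ on both sides of }\Gamma(t). \tag{5.1}$$

Here $\Gamma(t)=\bigcup_{T_i>t}\Gamma_i$, and $T_i\in(0,\infty]$ is the first time at which $\min_{\Gamma_i}|[v]|$ reaches $\Lambda$. The collapse at a finite time $T_i$ is *transversal* if $\partial_t|[v]|(x,T_i-)<0$ at some $x\in\Gamma_i$ with $|[v]|(x,T_i-)=\Lambda$.

The flow is constructed uniquely by solving at most $n+1$ linear Neumann problems in succession. We use two standard facts about these problems [15]. Weak solutions with given initial data are unique. Also, a bounded local weak solution is smooth up to the Neumann boundary and up to the final time. In particular, $[v]$ is smooth on $\Gamma_i$ for positive times up to $T_i$, even at times when other edges collapse.

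### 5.1. Stability of edges

Label each pixel by its digital region, and call a window *cut* if it contains two labels. The labeling has two properties.

First, near every point of $\Gamma$, after a symmetry of the lattice, the labels are separated by the graph of an integer function $j=\gamma_h(i)$ with bounded increments.

Second, two neighboring pixels with the same label lie in a common uncut window. This is trivial in Example 2.3, and near oblique points it was noted in the proof of Proposition 4.2. Near a horizontal tangent, all runs on which $\gamma_h$ is constant have at least $m+1$ columns, by the adjustment in Assumption 5.1. So we can choose $m+1$ suitable columns and extend the window away from $\Gamma$. Vertical tangents are treated in the same way.

Fix $\theta_0\in(\alpha,\lambda)$. Call a window *regular* at step $k$ if it is uncut with $R_w^k\le\theta_0$, or cut with $R_w^k>\lambda$. Let $B$ be a small disc such that all windows meeting it are regular at step $k$. If $y$ is supported on the pixels of one label in $\frac34B$, then

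$$h^2\sum_xy^4\le C\,\|y\|^2\,\mathcal E^k(y,y). \tag{5.2}$$

Indeed, by the second property, $\mathcal E^k(y,y)$ controls the sum of squared differences between neighbors of that label. The map $(i,j)\mapsto(i,j-\gamma_h(i))$ flattens the boundary and changes graph distances by bounded factors. After an even reflection, (5.2) is Ladyzhenskaya's inequality $\sum y^4\le C\sum y^2\sum|\nabla y|^2$ on $\mathbb Z^2$.

The next lemma is a discrete form of De Giorgi's local bound [8].

**Lemma 5.3.** *Let $B$ be a small disc of radius $\rho$, and let $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. Suppose that all windows meeting $B$ are regular for $k_1\le k<k_2$. Fix a label and a number $a$. Let $y^k=(u^k-a-M\tau(k-k_1))_+$ on the pixels of that label, and $y^k=0$ elsewhere. Assume that*

$$\sum_{k_1\le k<k_2}\tau\|y^k\|_B^2\le\varepsilon',$$

*and that either $y^{k_1}=0$ in $B$ or $\tau(k_2-k_1)\ge\rho^2$. Then $y^{k_2}\le\varepsilon$ in $\frac12B$.*

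*Proof.* Put $y_j=(y-\frac\varepsilon2(1-2^{-j}))_+$. Cut windows have $g_w=0$, so $P^k$ does not connect different labels in $B$. Jensen's inequality therefore gives $y_j^{k+1}\le P^ky_j^k$ in $B$.

Let $B^j$ be the concentric disc of radius $\rho(\frac12+2^{-j-2})$. If $y^{k_1}=0$ in $B$, let $I_j=[k_1,k_2)$. Otherwise let

$$I_j=\{k<k_2:\ \tau(k_2-k)\le\rho^2(\tfrac12+2^{-j-1})\}.$$

Set $Y_j=\sum_{k\in I_j}\tau\|y_j^k\|_{B^j}^2$. We use only indices with $2^j\le h^{-1/2}$. For these, there is a cutoff $\zeta_j$, equal to $1$ on $B^{j+1}$, with $|\nabla\zeta_j|\le C2^j$, whose set $Z$ in Lemma 3.1 lies in $B^j$.

In the first case take $k'=k_1$. In the second, choose $k'\in I_j\setminus I_{j+1}$ with $\|y_j^{k'}\|_{B^j}^2\le C2^jY_j$. Summing (3.1) from $k'$ gives

$$\max_{k'\le k\le k_2}\|\zeta_jy_j^k\|^2+\sum_{k'\le k<k_2}\tau\,\mathcal E^k(\zeta_jy_j^k,\zeta_jy_j^k)\le C4^jY_j. \tag{5.3}$$

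Since $y_{j+1}^2\le C4^jy_j^4$, the estimates (5.2) and (5.3) yield $Y_{j+1}\le C_164^jY_j^2$. If $64C_1\varepsilon'\le1/2$, induction gives $C_164^{j+1}Y_j\le2^{-2^j}$.

Take the largest $j$ with $2^j\le h^{-1/2}$. By (5.3), we have $y_j^{k_2}\le h^{-1}(C4^jY_j)^{1/2}$ in $\frac12B$. This is at most $\varepsilon/2$ for small $h$. ∎

The lemma also applies to $-u^k$.

**Lemma 5.4.** *There is $s_0\in(0,\min_iT_i)$ such that all windows are regular for $\tau k\le s_0$. Along a subsequence, Assumption 3.4 holds with $t_0\le s_0/2$, and Assumption 4.1 holds near every oblique point. Moreover, if $K$ is compact and disjoint from $\Gamma$, only a bounded number of windows in $K$ ever become irregular before a given time $T$.*

*Proof.* Choose $\varepsilon>0$ such that

$$\alpha+3\varepsilon<\theta_0,\qquad \frac\lambda\Lambda\min_i\min_{\Gamma_i}|f_i|-\alpha-3\varepsilon>\lambda.$$

Choose finitely many small discs $B$, each centered on $\Gamma$ or at positive distance from it, such that the discs $\frac12B$ cover $\Omega$. We take them so small that, on each label in $B$, the array $u^0$ is within $\alpha+\varepsilon$ of the corresponding value of $f$ at the center.

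Let $k_2$ be the first step with an irregular window, and suppose that $\tau k_2\le s_0$. Apply Lemma 5.3 to $\pm u^k$ with $k_1=0$. The sum in its hypothesis is at most $Cs_0$. So, for small $s_0$, the array $u^{k_2}$ is within $\alpha+3\varepsilon$ of the same values in each $\frac12B$. By (2.3), all windows are then regular at step $k_2$, a contradiction.

By (3.2), there is $k_0\le s_0/(2\tau)$ with $\sum_{w\ \rm uncut}(R_w^{k_0})^2\le C$. This gives both assumptions. It also gives $E_\varphi^{k_0}\le C$ when $\varphi$ is supported away from $\Gamma$. A window in $K$ can become irregular only by crossing $\theta_0$ after step $k_0$. The last claim therefore follows from (3.3) and (3.4). ∎

Fix $T>s_0$, and let $u$ be a limit given by Proposition 3.5. Then $u(0)=f$ and $F=\kappa(f-u)$.

By Lemma 5.4, along a further subsequence, the irregular windows in a fixed compact set away from $\Gamma$ accumulate at only finitely many points. We can therefore choose disjoint tubular neighborhoods $U_i$ of the curves $\Gamma_i$ such that all windows in a neighborhood of $\partial U_i$ are regular up to time $T$. Let $k^{(i)}$ be the first step at which a window meeting $U_i$ is irregular. We may assume that $\min(\tau k^{(i)},T)$ converges to some $\sigma_i\ge s_0$.

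**Proposition 5.5.** *For $0<t<\sigma_i$, the limit $u$ satisfies the Neumann condition on both sides of $\Gamma_i$. If $\sigma_i<T$, then $\min_{\Gamma_i}|[u](\sigma_i-)|\le\Lambda$.*

*Proof.* Let $\varphi\in C_c^\infty(U_i\times(0,\sigma_i))$, and test (2.4) with $\varphi$ times the indicator of one label. The cut windows contribute nothing. The proof of (3.5) then gives the weak Neumann problem on that side. In particular, $u$ is smooth on each side, up to $\Gamma_i$ and up to $t=\sigma_i$.

Suppose that $\sigma_i<T$ and that the contrast at time $\sigma_i-$ exceeds $\Lambda$ on all of $\Gamma_i$. The windows that are irregular at step $k^{(i)}$ accumulate at some $x_*\in U_i$. Given $\varepsilon>0$, choose $B=B(x_*,\rho)\Subset U_i$ so small that $2\rho^2<\sigma_i$ and $2M\rho^2\le\varepsilon$. We also require that, on each side of $\Gamma_i$ in $B\times(\sigma_i-2\rho^2,\sigma_i)$, the function $u$ is within $\varepsilon$ of its one-sided value at $(x_*,\sigma_i-)$. If $x_*\notin\Gamma_i$, we take $B$ away from $\Gamma_i$.

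Apply Lemma 5.3 with $k_2=k^{(i)}$, $k_1=k_2-\lceil\rho^2/\tau\rceil$, and $a$ equal to the one-sided value plus $\varepsilon$. The sum in its hypothesis tends to zero, because $u_h\to u$ in $L^2$. Do the same for $-u^k$. We find that $u^{k_2}$ is within $3\varepsilon$ of the one-sided values in $\frac12B$. For small $\varepsilon$, (2.3) shows that all windows near $x_*$ are regular at step $k^{(i)}$. This is a contradiction. ∎

### 5.2. Comparison and the time of collapse

After time $\sigma_i$ we do not know which windows are active. The following comparison principle does not require that information.

**Lemma 5.6.** *Let $U\subset U_i$ be a tubular neighborhood of $\Gamma_i$. Let $t_0<t_1<t_2\le T$, with $u_h(t_1)\to u(t_1)$ in $L^2$. Let $\bar v$ be Lipschitz on $\overline U\times[t_1,t_2]$, and of class $C^2$ in $x$ and $C^1$ in $t$ up to $\Gamma_i$ on each side. Suppose that*

$$\bar v_t-\Delta\bar v+\kappa(\bar v-f)\ge0\ \text{ off }\Gamma_i,\qquad\partial_\nu\bar v=0\ \text{ on both sides of }\Gamma_i.$$

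*If $u\le\bar v$ at time $t_1$ and near $\partial U\times[t_1,t_2]$, then $u\le\bar v$ in $U\times(t_1,t_2)$.*

*Proof.* Let $z^k=u^k-\bar v(\tau k)$ and $z=u-\bar v$. Take $\chi\in C_c^\infty(U;[0,1])$ that differs from $1$ only well inside the neighborhood of $\partial U$ where $z\le0$. We have

$$\tfrac12(z_+^{k+1})^2-\tfrac12(z_+^k)^2\le z_+^k(z^{k+1}-z^k)+\tfrac12(z^{k+1}-z^k)^2.$$

Multiply by $h^2\chi$ and sum over $x$ and $k$. By (3.3), the last term contributes $O(h)$. So for almost every $t$,

$$\frac12\int z_+^2(t)\le\int_{t_1}^t\!\!\int z_+\big(\kappa(f-u)-\bar v_t\big)-\liminf_{h\to0}\frac1D\sum_k\tau\,\mathcal E^k(u^k,\chi z_+^k). \tag{5.4}$$

On a window within distance $\varepsilon$ of $\Gamma_i$, we have $\chi=1$ and

$$Q_w(u^k,z_+^k)\ge R_w(z_+^k)^2-R_w(\bar v)R_w(z_+^k)\ge-Ch^2.$$

These windows contribute at least $-C\varepsilon$ to the sum in (5.4).

On the remaining windows, the difference quotients of $u_h$ are bounded in space-time $L^2$, by (3.2) and Lemma 5.4. Write $u^k=z^k+\bar v$. The term $Q_w(z^k,\chi z_+^k)$ is nonnegative where $\chi=1$. Elsewhere it is at least $-ChR_w(z^k)\max_wz_+^k$, and the sum of these errors tends to zero because $z_+^k\to0$ in $L^2$ there. As in Proposition 3.5, the terms $Q_w(\bar v,\chi z_+^k)$ produce the integral of $\nabla\bar v\cdot\nabla z_+$ in the limit.

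Let $\varepsilon\to0$ and integrate by parts on each side of $\Gamma_i$. Since $\partial_\nu\bar v=0$, the right side of (5.4) is at most

$$\iint z_+\big(\Delta\bar v-\bar v_t+\kappa(f-u)\big)\le-\kappa\iint z_+^2\le0.\qquad∎$$

**Proposition 5.7.** *Suppose that $T_i<T$, that $\sigma_i\ge T_i$, and that $u=v$ on $[0,T_i]$. If the collapse at $T_i$ is transversal, then $[u]=0$ on $\Gamma_i$ for almost every $t>T_i$.*

*Proof.* Let $\tilde v$ equal $v$ up to time $T_i$, and continue it by (5.1) without removing $\Gamma_i$. For $t$ near $T_i$, it is smooth up to $\Gamma_i$ on each side. Name the sides so that the traces satisfy $\tilde v^+-\tilde v^-\ge\Lambda/2$ for these times.

Let $d$ be the distance to $\Gamma_i$, and let $\Pi$ be the nearest-point projection. Define

$$v_0=\tilde v\ \text{ on the }+\text{ side},\qquad v_0=\tilde v^+\circ\Pi-Ad^2\ \text{ on the }-\text{ side}.$$

This function is continuous across $\Gamma_i$ and has zero normal derivative there. Since $\Delta d^2=2+O(d)$, it is a supersolution near $\Gamma_i$ when $A$ is large. In a sufficiently thin tubular neighborhood $U$, we also have $v_0\ge\tilde v$.

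In $U_i\setminus\Gamma_i$, the difference $u-\tilde v$ solves $z_t=\Delta z-\kappa z$ and vanishes for $t\le T_i$. By interior smoothness, $|u-\tilde v|\le C(t-T_i)_+^2$ near $\partial U$. Apply Lemma 5.6 to $\bar v=v_0+C(t-T_i)_+^2$, starting from a suitable time slightly before $T_i$. It shows that both traces of $u$ are at most $\tilde v^++C(t-T_i)_+^2$. The same argument for $-u$ shows that both are at least $\tilde v^--C(t-T_i)_+^2$. Hence

$$|[u]|\le|[\tilde v]|+2C(t-T_i)_+^2.$$

By transversality, for every $t>T_i$ close to $T_i$, the right side is less than $\Lambda$ on an open subarc. So alternative (a) fails at almost all such times, and Corollary 4.4 completes the proof. ∎

### 5.3. Convergence

**Theorem 5.8.** *Let Assumption 5.1 hold, and let $v$ be the heat flow with collapsing edges. Suppose that all its collapses are transversal. Then the iterates (2.1) satisfy*

$$\lim_{h\to0}\ \sup_{t_1\le t\le t_2}\|u_h(t)-v(t)\|_{L^2(\Omega)}=0\qquad\text{for all }0<t_1<t_2<\infty.$$

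*Proof.* Take $T>\max(t_2,s_0)$. From any sequence $h\to0$, extract a subsequence with limit $u$ and times $\sigma_i$ as above. Let $t_*$ be the largest $t\in[0,T]$ such that

$$u=v\ \text{ on }[0,t],\qquad \sigma_i\ge\min(t,T_i)\ \text{ for all }i.$$

It exists because $u$ is weakly continuous. Suppose that $t_*<T$.

If $T_i>t_*$, the contrast on $\Gamma_i$ at time $t_*$ exceeds $\Lambda$. Proposition 5.5 and $\sigma_i\ge s_0$ then give $\sigma_i>t_*$, so the Neumann condition on $\Gamma_i$ persists beyond $t_*$. If $T_i\le t_*$, Proposition 5.7 and (3.5) show that $u$ solves (4.4) across $\Gamma_i$ after time $T_i$.

Thus $u$ and $v$ solve the same linear problem on some interval after $t_*$, with the same initial value. They agree there by uniqueness, which contradicts the choice of $t_*$. Hence $u=v$ on $[0,T]$, and the whole family $u_h$ converges.

It remains to obtain uniformity in time. By (2.4), $\|u^k\|-M\tau k$ is nonincreasing in $k$. Monotone functions that converge in measure to a continuous function converge locally uniformly in the interior of the interval. So $\|u_h(t)\|\to\|v(t)\|$ uniformly on $[t_1,t_2]$. Together with the uniform weak convergence of Proposition 3.5 and the continuity of $v$ in $L^2$, this proves the theorem. ∎

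The transversality hypothesis is generic.

**Proposition 5.9.** *Replace $f_i$ by $f_i+a_i$ for $1\le i\le n$. For Lebesgue almost every $a\in\mathbb R^n$ for which the initial contrasts exceed $\Lambda$, all collapses are transversal.*

*Proof.* Fix $i$ and the numbers $a_j$ with $j\ne i$. Let $v^{(i)}$ be the flow with $a_i=0$ in which $\Gamma_i$ is never removed, while the other edges follow Definition 5.2. Its jump $J$ across $\Gamma_i$, oriented so that $[\chi_{B_i}]=1$, is smooth on $\Gamma_i\times(0,\infty)$.

Up to time $T_i$, the flow with parameter $a_i$ is $v^{(i)}+a_i\chi_{B_i}$. Suppose that the collapse at $T_i$ is not transversal. Then both derivatives of $J$ vanish at a point where $J+a_i=\pm\Lambda$. By Sard's theorem, this happens only for a null set of values $a_i$. By induction on the number of collapses, the flow and its collapse times depend measurably on $a$. Fubini's theorem now gives the result. ∎

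## 6. An example and further remarks

**Example 6.1.** Let $\kappa=0$ and $f_0=0$, and let $B_1$ be a disc with polar angle $\vartheta$. Let $\phi_1$ be the first nonconstant Neumann eigenfunction of the disc with boundary values $\cos\vartheta$. Let $\phi_2$ be the first nonconstant radial one, with boundary value $1$. Their eigenvalues satisfy $\mu_1<\mu_2$. Take $f_1=K(\phi_2+\phi_1/2)$ on the disc, with $K>2\Lambda$.

Until the collapse, the contrast is

$$K\big(e^{-\mu_2t}+\tfrac12e^{-\mu_1t}\cos\vartheta\big).$$

It reaches $\Lambda$ transversally at the single point $\vartheta=\pi$, at a time $T_1<\log2/(\mu_2-\mu_1)$. At that moment the contrast at $\vartheta=0$ is $\Lambda+Ke^{-\mu_1T_1}$, which tends to infinity with $K$. By Theorem 5.8, the whole circle nevertheless disappears at time $T_1$. So the limit is governed by a nonlocal rule, although every step of the algorithm is local.

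**Remark 6.2.** The vanishing of $g$ beyond $\lambda$ is necessary for edges to survive in this scaling. Suppose instead that $g$ is positive everywhere, as it is for soft thresholding with a fixed threshold. Taking $\theta_0=M$, no window is ever large. The compactness argument and the proof of (3.5) then apply with $\Gamma=\emptyset$, and the limit solves (4.4) on all of $\Omega$.

**Remark 6.3.** Some cases are not covered.

1. For images with junctions, Theorem 4.6 neither determines $T_\gamma$ nor asserts that surviving edges are insulating. The collapse of one edge could leave a few anomalous pixels next to another, and Theorem 4.7 shows that such defects cannot simply be ignored.
2. Shrinking the tensor-product bands separately does not give the averaging structure of Lemma 2.4, on which our proofs rely.
3. Thresholds proportional to $h$ formally lead to a forward-backward equation of Perona–Malik type. We make no claim about that regime.
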